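\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cB}{\mathcal B}
\title{How Far Mixture Assumptions Extend\\ Fixed-Rollout pass@\(k\) Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When task difficulty is unrestricted, the law of success counts from \(n\)
rollouts determines pass@\(k\) with vanishing worst-case error only for
\(k\ll n^2\).  We determine how far this boundary moves when the difficulty
distribution is assumed to be an arbitrary mixture from a smooth family.  For
a broad class of families, a one-dimensional variational formula gives the new
boundary up to a constant factor.  It is \(n^3\) for gamma mixtures and
\(n^{3/2}e^{\sigma\sqrt{2n}}\) for log-normal mixtures.  Below the boundary,
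all identified intervals shrink to points.  Above it, we construct two mixtures
with exactly the same count law whose pass@\(k\) values tend to \(0\) and \(1\).

For mixtures of Beta laws with first parameter at most one, we solve the
problem exactly.  The widest identified interval has length
\(\prod_{j\le n}(\sqrt k-\sqrt j)/(\sqrt k+\sqrt j)\).  When the count law is
exactly Beta--Binomial, we give both endpoints in closed form and show that
they still separate at \(k\asymp n^3\).  In an example with \(n=16\) and
\(k=1000\), the mixture assumption reduces the ambiguity in failure probability
from a factor of about \(2{,}600\) to \(1.21\).
\end{abstract}

\section{Introduction}

Forecasts of pass@\(k\) at large \(k\) often come from fitting a Beta law to
per-task success probabilities \cite{kazdan}.  Singh and Singh \cite{singh}
showed that \(n\) rollouts per task reveal only \(n\) moments of the latent
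distribution.  They built analytic densities that share those moments and have
different tails.  Zhang, Wen, and Chen \cite{zhang} then located the scale of
the ambiguity: over unrestricted distributions, the widest identified interval
has length tending to \(0\) for \(k\ll n^2\) and to \(1\) for \(k\gg n^2\).

A single Beta law, in contrast, is determined by two rollouts.  Many plausible
assumptions lie between these extremes.  A benchmark may combine an unknown
number of task types, each with a smooth spread of difficulty.  Such a model
penalizes the rapid oscillation on which moment-matching examples rely.  We ask
how much of the nonidentification result survives, and answer with matching
constructions and bounds.

\paragraph{Contributions.}
\begin{enumerate}
\item We find the identification boundary, up to a constant factor, for
mixtures generated by any admissible law of log-difficulty
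(Theorem~\ref{thm:general}).  The known \(n^2\) boundary is the degenerate case.
Our indistinguishable pairs have identical count laws, so the lower bound holds
for every number of tasks.
\item For Beta mixtures, we compute the largest identified width at every
\(n\) and \(k\) (Theorem~\ref{thm:width}).
\item At a Beta--Binomial count law, we compute the sharp interval over Beta
mixtures and its limit on the scale \(k\asymp n^3\)
(Theorem~\ref{thm:fit}).  The cubic boundary therefore appears even when the
usual parametric model fits perfectly.
\end{enumerate}

\section{Setting and closest prior work}

We use the random-task model of \cite{singh}.  A task has success probability
\(p\sim F\) and yields a \(\operatorname{Bin}(n,p)\) count.  The target is
\(R_F(k)=\E_F(1-p)^k=1-\mathrm{pass@}k\).  Two laws have the same count law
exactly when their values \(R_F(1),\ldots,R_F(n)\) agree.  For a class \(\cF\),
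the largest identified width is therefore
\[
 \Delta_{\cF}(n,k)=\sup\bigl\{R_F(k)-R_{F'}(k):\ F,F'\in\cF,\
 R_F(j)=R_{F'}(j)\text{ for }1\le j\le n\bigr\}.
\]
However many tasks are sampled, every estimator has worst-case expected
absolute error at least \(\Delta_{\cF}(n,k)/2\).

\paragraph{Mixture classes.}
Let \(\lambda=-\log(1-p)\) be a task's success rate and \(D=-\log\lambda\) its
log-difficulty.  Given a real random variable \(Z\), let \(\cF_Z\) contain the
laws for which
\[
 D=X+Z,\qquad X\in[-\infty,\infty]\text{ arbitrary and independent of }Z.
\]
Thus \(\lambda\) is an arbitrary scale mixture of \(e^{-Z}\).  Taking \(Z=0\)
gives the unrestricted model, and Gaussian \(Z\) gives log-normal mixtures.
We abbreviate \(\Delta_{\cF_Z}\) to \(\Delta_Z\).

\paragraph{Relation to earlier results.}
The closest results are \cite{singh,zhang}.  The \(n^2\) scale reflects
polynomial approximation of monomials \cite{newman}.  Zhang et al.\ also prove
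that \(N\) sampled tasks allow consistent estimation exactly when
\(k\ll\min(n^2,n\log N)\), in parallel with unseen-species prediction
\cite{osw,pw}.  These boundaries concern unrestricted populations.  Lee and
Kennedy \cite{lee} study Binomial mixtures with H\"older densities, with the
density at a point as the target.  Brown and Grabovsky \cite{brown} study
extrapolation of completely monotone functions from inexact values on an
interval.  Our data are finitely many exact values.

The tools have classical sources.  The generating function in
Theorem~\ref{thm:general} is a Szeg\H{o} function, and its optimal bandwidth is
a Mhaskar--Rakhmanov--Saff number \cite{saff}.  We move interpolation nodes
using total positivity \cite{karlin} and the comparison theorem of Pinkus and
Smith \cite{smith,be}.  Theorem~\ref{thm:width} applies Chebyshev--Markov
rational functions \cite{be}.  Theorem~\ref{thm:fit} combines principal
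representations \cite{ks}, as used in \cite{singh}, with hypergeometric
rational interpolants of a known type \cite{zhedanov}.

\section{The identification boundary for smooth mixtures}

Call \(Z\) \emph{admissible} if its characteristic function \(\varphi_Z\) has
no real zero, is \(C^1\) away from the origin, and satisfies the following
condition.  There are \(\sigma\ge0\), \(B\ge1\), and a measure \(U\) on
\([1/B,\infty)\) with \(\int\rho^{-2}dU<\infty\), such that
\[
 W(\xi)=\frac{\sigma^2\xi^2}{2}
 +\frac12\int\log\Bigl(1+\frac{\xi^2}{\rho^2}\Bigr)dU(\rho)
\]
is convex and
\[
 \bigl|\log|\varphi_Z(\xi)|+W(\xi)\bigr|\le B\log(2+|\xi|),\qquad
 |\varphi_Z'(\xi)/\varphi_Z(\xi)|\le B|\xi|^B\ \text{ for }|\xi|\ge1.
 \tag{1}
\]
The representation is required only up to polynomial factors in
\(|\varphi_Z|\).  Table~\ref{tab:K} gives examples.  Put
\(V=U+\sum_{m\ge1}\delta_m\) and define
\[
 \Psi(a)=\frac{\sigma^2a^2}{2}
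 +\int\Bigl(\sqrt{1+a^2/\rho^2}-1\Bigr)dV(\rho),\qquad
 \tau_n=\min_{a>0}\frac{n+\Psi(a)}{a},\qquad K_n=ne^{\tau_n}.
 \tag{2}
\]

\begin{theorem}[Mixture boundary]\label{thm:general}
Let \(Z\) be admissible.
\begin{enumerate}
\item[(a)] There are \(c,C>0\), independent of \(n\) and \(k\), such that
\(\Delta_Z(n,k)\le C(k/K_n)^c\) for all \(k>n\ge2\).
\item[(b)] Let \(n\to\infty\) with \(k=k_n>n\).  If \(\liminf k/K_n>0\), then
\(\liminf\Delta_Z(n,k)>0\).  If \(k/K_n\to\infty\), then \(\Delta_Z(n,k)\to1\).
\end{enumerate}
In particular, \(\Delta_Z(n,k)\to0\) if and only if \(k=o(K_n)\).
\end{theorem}

\begin{table}[t]
\centering
\caption{Identification boundaries, each exact up to a constant factor.  The
constant \(c_\gamma>0\) depends only on \(\gamma\).
Appendix~\ref{app:examples} verifies the entries.}
\label{tab:K}
\smallskip
\begin{tabular}{ll}
\toprule
Component law & Order of \(K_n\)\\
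\midrule
\(Z=0\) (unrestricted model) & \(n^2\)\\
\(e^{-Z}\) gamma, any fixed shape & \(n^3\)\\
\(Z\) Cauchy with scale \(\vartheta\) & \(n^{2+2\vartheta/\pi}\)\\
\(Z\) stable, \(\varphi_Z(\xi)=e^{-|\xi|^\gamma}\), \(1<\gamma<2\)
 & \(n^{1+1/\gamma}\exp(c_\gamma n^{1-1/\gamma})\)\\
\(Z\sim N(0,\sigma^2)\), \(\sigma>0\) & \(n^{3/2}\exp(\sigma\sqrt{2n})\)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof sketch.}
On the scale \(t=\log k\), the difference of two compatible failure curves has
zeros at \(\log1,\ldots,\log n\), and the mixture assumption controls its
Fourier decay.  For each bandwidth \(a\), we realize that decay as the modulus
of a probability generating function with mean \(\Psi(a)\) and variance
\(O(a^2)\).  This produces a band-limited curve that has a zero of order \(n\)
at \(\log n\) and rises to one at distance \((n+\Psi(a))/a+O(1)\).  Total
positivity moves its zeros to the required positions.

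For the converse, the same generating function defines a map from the unit
disc into the complex \(t\)-plane.  There the zeros contribute a Blaschke
product.  A concavity argument shows that they constrain the curve at least as
much as \(n\) zeros at their mean, which is within one of \(\log n\).
Appendix~\ref{app:general} gives both proofs in full.

\section{Sharp partial identification for Beta mixtures}

Let \(\cB\) be the class of mixtures of \(\operatorname{Beta}(1,b)\) laws,
\(0\le b\le\infty\).  The endpoints \(b=0\) and \(b=\infty\) mean \(p=1\) and
\(p=0\).  A mixing measure \(\pi\) gives
\[
 R_F(k)=\int\frac{b}{b+k}\,d\pi(b).
\]
This is \(\cF_Z\) with \(e^{-Z}\) exponential.  Write \((x)_j\) for the rising
factorial.  For \(0<\alpha\le1\), the expansion
\[
 p^{\alpha-1}(1-p)^{\beta-1}
 =\sum_{m\ge0}\frac{(1-\alpha)_m}{m!}(1-p)^{\beta+m-1}
 \tag{3}
\]
has nonnegative coefficients.  Hence \(\cB\) contains every mixture of
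\(\operatorname{Beta}(\alpha,\beta)\) laws with \(\alpha\le1\), even when both
parameters vary between components.

\begin{theorem}[Exact worst-case width]\label{thm:width}
For all integers \(k>n\ge1\),
\[
 \Delta_{\cB}(n,k)=\prod_{j=1}^n\frac{\sqrt k-\sqrt j}{\sqrt k+\sqrt j}.
 \tag{4}
\]
It is attained by two mixtures with \(n+2\) components between them.
\end{theorem}

If \(n\to\infty\) and \(k/n\to\infty\), the product is
\(\exp\{-(\frac43+o(1))\sqrt{n^3/k}\}\).  This gives the whole transition
across the cubic boundary.

\subsection{A perfectly fitting Beta--Binomial model}

The same scale governs relative error at an ordinary count law.  Define
\[
 A_{s,r}(u,c;x)=\sum_{j=0}^s
 \frac{(-s)_j\,(-r-u)_j\,(-x)_j}{j!\,(c)_j\,(-r-s)_j},
\]
and let \(I_\nu\) be the modified Bessel function of the first kind.

\begin{theorem}[Sharp interval at a Beta--Binomial law]\label{thm:fit}
Fix \(0<\alpha<1\) and \(\beta>0\), and let
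\(R_0(k)=(\beta)_k/(\alpha+\beta)_k\) be the failure curve of
\(\operatorname{Beta}(\alpha,\beta)\).  Let \(k>n=2r\ge2\).  Over the laws in
\(\cB\) with the same count law, \(R_F(k)\) ranges over exactly
\([R^-(k),R^+(k)]\), where
\[
 R^+(k)=\frac{A_{r,r}(-\alpha,\alpha+\beta;k)}{A_{r,r}(\alpha,\beta;k)},\qquad
 R^-(k)=\frac{\beta}{\alpha+\beta}\,
 \frac{A_{r-1,r}(-\alpha,\alpha+\beta+1;k-1)}{A_{r,r-1}(\alpha,\beta+1;k-1)}.
 \tag{5}
\]
If \(n\to\infty\) and \(\sqrt{n^3/(2k)}\to\zeta\in(0,\infty)\), then
\[
 \frac{R^+(k)}{R_0(k)}\to\frac{I_{-\alpha}(\zeta)}{I_\alpha(\zeta)}>1,\qquad
 \frac{R^-(k)}{R_0(k)}\to\frac{I_{1-\alpha}(\zeta)}{I_{\alpha-1}(\zeta)}<1.
 \tag{6}
\]
\end{theorem}

For \(\alpha=1/2\), the limits are \(\coth\zeta\) and \(\tanh\zeta\).  At fixed
\(n\), the upper curve tends to a positive constant and the lower curve decays
like \(1/k\).  The tail exponent thus remains unidentified within \(\cB\).
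Appendix~\ref{app:beta} proves both theorems.

\section{Calibration at \(k=1000\)}

Singh and Singh use \(k=1000\) and \(n\in\{16,64\}\).  At these depths,
formula~(4) gives \(.059\) and \(2.5\times10^{-10}\).  These widths hold
uniformly over count laws generated by \(\cB\).

Table~\ref{tab:cal} fixes one count law, that of
\(\operatorname{Beta}(\frac12,\frac12)\) at \(n=16\).  Its unrestricted
endpoints come from the two principal representations, as in \cite{singh}.
Here these are uniform over \(\sin^2(\pi j/17)\) and over
\(\sin^2(\pi(j+\frac12)/17)\), \(0\le j\le16\), since \(17\) equally spaced
angles integrate trigonometric polynomials of degree \(16\) exactly.

\begin{table}[t]
\centering
\caption{Sharp bounds on \(R_F(1000)\) from one count law at \(n=16\).  The
middle row evaluates~(5).}
\label{tab:cal}
\smallskip
\begin{tabular}{lccc}
\toprule
Assumption & Lower & Upper & Ratio\\
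\midrule
None & \(2.28\times10^{-5}\) & .0588 & about \(2{,}600\)\\
Beta mixture, \(F\in\cB\) & .0162 & .0195 & 1.21\\
Single Beta law & .0178 & .0178 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{What to report}

A Beta--Binomial forecast with fitted \(\alpha<1\) can be accompanied by the
interval~(5).  It shows how much the forecast depends on there being a single
Beta component.  Every summand in~(5) is positive, so the calculation involves
no cancellation or moment-matrix factorization.

The depth an evaluation needs should be stated together with its assumption.
For target \(k\), the threshold has order \(\sqrt k\) without restrictions and
order \(k^{1/3}\) for Beta or gamma mixtures.  For log-normal mixtures it is
asymptotic to \((\log k)^2/(2\sigma^2)\).

\section{Limitations}

Our upper bounds assume that the count law is known exactly.  They are not
confidence intervals, and a finite benchmark may support much less
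extrapolation.  The lower bounds apply at every benchmark size.
Theorem~\ref{thm:general} treats \(Z\) as fixed and known, and its constants
are not optimized.  Part~(a) uses convexity of \(W\); we do not know whether
this can be removed.  Theorem~\ref{thm:fit} covers even depths and
\(\alpha<1\).  We have not tested the mixture assumptions on benchmark data.

\section{Conclusion}

A smooth mixture assumption moves the identification boundary by a computable
amount.  It raises \(n^2\) to \(n^3\) for Beta and gamma mixtures, and to
\(n^{3/2}e^{\sigma\sqrt{2n}}\) for log-normal mixtures.  Well beyond these
scales, a single count law is again compatible with almost certain success and
almost certain failure.

\begin{thebibliography}{99}\small
\bibitem{be} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial
Inequalities}. Springer, 1995.
\bibitem{brown} H. J. Brown and Y. Grabovsky. On feasibility of extrapolation
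of completely monotone functions. arXiv:2401.15178, 2024.
\bibitem{karlin} S. Karlin. \emph{Total Positivity}. Stanford University
Press, 1968.
\bibitem{ks} S. Karlin and W. J. Studden. \emph{Tchebycheff Systems}.
Interscience, 1966.
\bibitem{kazdan} J. Kazdan et al. Efficient prediction of pass@\(k\) scaling
in large language models. arXiv:2510.05197, 2025.
\bibitem{lee} J. Lee and E. H. Kennedy. Minimax rates for learning smooth
populations of parameters. arXiv:2610.04135, 2026.
\bibitem{newman} D. J. Newman and T. J. Rivlin. Approximation of monomials by
lower degree polynomials. \emph{Aequationes Math.} 14, 1976.
\bibitem{osw} A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the
number of unseen species. \emph{PNAS} 113, 2016.
\bibitem{pw} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional
estimation, with applications to estimating the unseens. arXiv:1902.05616.
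\bibitem{saff} E. B. Saff and V. Totik. \emph{Logarithmic Potentials with
External Fields}. Springer, 1997.
\bibitem{singh} P. Singh and P. Singh. What fixed-rollout pass@\(k\)
evaluations can identify. arXiv:2609.09245, 2026.
\bibitem{smith} P. W. Smith. An improvement theorem for Descartes systems.
\emph{Proc. Amer. Math. Soc.} 70, 1978.
\bibitem{zhang} J. Zhang, X. Wen, and Y. Chen. Statistical limits and adaptive
estimation of pass@\(N\). arXiv:2612.08876, 2026.
\bibitem{zhedanov} A. Zhedanov. Pad\'e interpolation table and biorthogonal
rational functions. \emph{Rokko Lectures in Mathematics} 18, 2005.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We write \(\widehat h(\xi)=\int e^{i\xi t}h(t)\,dt\), and \(\|\cdot\|\) for the
\(L^1\) or total variation norm.  Constants never depend on \(n\) or \(k\).

\subsection{Duality and a generating function}

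Let \(G\) be the logarithm of an independent standard exponential variable.
For \(s>0\), put
\[
 S_s(x)=\E\exp(-se^{-x-Z})=\Pr(x+Z+G>\log s).
\]
This is continuous on \([-\infty,\infty]\), and \(R_F(s)=\E S_s(X)\).  A
nonzero signed measure \(\mu\) of total mass zero is \(\|\mu\|/2\) times a
difference of probability measures.  With the Hahn--Banach theorem, this gives
\[
 \Delta_Z(n,k)=\sup_{\mu\perp 1,S_1,\ldots,S_n}\frac{2\int S_k\,d\mu}{\|\mu\|}
 =2\operatorname{dist}_\infty\bigl(S_k,\operatorname{span}\{1,S_1,\ldots,S_n\}\bigr).
 \tag{A1}
\]
We have \(\varphi_G(\xi)=\Gamma(1+i\xi)\), so \(|\varphi_G|=e^{-Q_G}\), where
\[
 Q_G(\xi)=\frac12\sum_{m\ge1}\log\Bigl(1+\frac{\xi^2}{m^2}\Bigr)
 =\frac12\log\frac{\sinh\pi\xi}{\pi\xi}.
\]
Set \(Q=W+Q_G\) and \(v=\sigma^2+\int\rho^{-2}dV\).  For \(a>0\), write
\(c_\rho=\sqrt{1+a^2/\rho^2}\) and \(q_\rho=(c_\rho-1)/(c_\rho+1)\).

The integer atoms of \(V\) give
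\(\Psi(a)\ge\sum_{m\le a}(a/m-1)\ge a\log a-a\).  Hence the minimum in~(2) is
attained and \(\tau_n\ge\log n\).  From now on \(a\) is the minimizer.  The
first-order condition and \(0\le\Psi''\le v\) give
\[
 n=a\Psi'(a)-\Psi(a)=\frac{\sigma^2a^2}{2}+\int\frac{2q_\rho}{1+q_\rho}\,dV
 \le\frac{va^2}{2},\qquad \tau_n=\Psi'(a)\le va.
 \tag{A2}
\]
In particular \(a\to\infty\) with \(n\).  Define
\[
 P(w)=\exp\Bigl\{\frac{\sigma^2a^2}{4}(w^2-1)
 +\int\log\frac{1-q_\rho}{1-q_\rho w^2}\,dV(\rho)\Bigr\}.
\]
This function is even, analytic, and zero-free near the closed unit disc.  The
nonconstant Taylor coefficients of \(\log P\) are nonnegative and \(P(1)=1\),
so \(P\) is a probability generating function.  The identities
\(2q_\rho/(1-q_\rho)=c_\rho-1\) and \(4q_\rho/(1-q_\rho)^2=a^2/\rho^2\) show
that its mean is \(\Psi(a)\), its variance is \(va^2\), and
\[
 |P(e^{i\theta})|=e^{-Q(a\sin\theta)}.
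 \tag{A3}
\]
These properties of \(P\) hold for every \(a>0\).

\subsection{The upper bound}

Take \(F,F'\in\cF_Z\) with the same count law, and let
\(f(t)=R_F(e^t)-R_{F'}(e^t)\).  Then \(|f|\le1\) on the real line,
\(f(\log j)=0\) for \(j\le n\), and
\(|\widehat{f'}(\xi)|\le2(2+|\xi|)^Be^{-Q(\xi)}\).

\paragraph{Growth off the real line.}
Direct differentiation gives \(Q_G''(\xi)\ge c(1+|\xi|)^{-2}\).  Since \(W\) is
convex, \(Q'\) is strictly increasing, and for \(\xi,\xi'\ge0\),
\[
 Q(\xi')-Q(\xi)-Q'(\xi)(\xi'-\xi)\ge c\,\frac{(\xi'-2\xi-1)_+}{1+\xi}.
\]
By Fourier inversion, \(f\) is analytic in \(|\operatorname{Im}t|<\sup Q'\), and
\[
 |f'(x+iy)|\le C(1+\xi)^{B+1}e^{\xi Q'(\xi)-Q(\xi)}
 \qquad\text{for }|y|\le Q'(\xi).
\]
Integrate vertically, using \(Q'(\xi)\le v\xi\) and \(\xi Q'(\xi)\ge Q(\xi)\).
For all real \(x\) and \(\xi\), we get
\[
 |f(x+iQ'(\xi))|\le C(1+|\xi|)^{B+2}e^{\xi Q'(\xi)-Q(\xi)}.
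 \tag{A4}
\]

\paragraph{Transfer to the disc.}
Define
\[
 z(w)=\frac{2w\,\{n+wP'(w)/P(w)\}}{a(1+w^2)}
 =\sigma^2aw+\frac4a\int\frac{q_\rho}{1+q_\rho}\,\frac{w}{1-q_\rho w^2}\,dV.
 \tag{A5}
\]
The second expression follows by substituting (A2) for \(n\).  It shows that
\(z\) is analytic near the closed disc, odd, and increasing on \([-1,1]\).  The
first gives \(z(1)=\tau_n\) and
\[
 \frac{d}{d\theta}\log\{e^{in\theta}P(e^{i\theta})\}
 =ia\cos\theta\;z(e^{i\theta}).
\]
Taking real parts and using (A3), we find
\(\operatorname{Im}z(e^{i\theta})=Q'(a\sin\theta)\).  Thus
\(|\operatorname{Im}z|\le Q'(a)\) throughout the disc.

Let \(\bar t=n^{-1}\sum_{j\le n}\log j\).  Then \(0<\bar t<\log n\) and
\(\bar t\ge\log n-1\).  Since \(z(0)=0\), the function
\[
 H(w)=\frac{f(\bar t+z(w))}{P(w)}\,
 \exp\Bigl\{\frac{a(w^2-1)z(w)}{2w}\Bigr\}
 \Bigl(\frac{1-q_1}{1-q_1w^2}\Bigr)^{B+2}
\]
is analytic near the closed disc.  At \(w=e^{i\theta}\), put
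\(\xi=a\sin\theta\).  The exponential has modulus \(e^{-\xi Q'(\xi)}\), and the
last factor has modulus \((1+\xi^2)^{-(B+2)/2}\).  By (A3) and (A4),
\(|H|\le C\) on the circle.

Since \(|\log j-\bar t|<\log n\le\tau_n\), there are distinct
\(w_j\in(-1,1)\) with \(z(w_j)=\log j-\bar t\), and \(H(w_j)=0\).  If
\(\log k-\bar t\ge\tau_n\), then \(k\ge K_n/e\) and part~(a) is trivial.
Otherwise choose \(w\in(w_n,1)\) with \(z(w)=\log k-\bar t>0\).  The maximum
principle gives
\[
 |H(w)|\le C\prod_{j=1}^n\frac{w-w_j}{1-ww_j}.
 \tag{A6}
\]

\paragraph{Replacing the zeros by their mean.}
Write \(w=\tanh(s/2)\), \(w_j=\tanh(s_j/2)\), and \(h(x)=z(\tanh(x/2))\).  For
\(q=\tanh^2(r/2)\),
\[
 \frac{2(1-q)\tanh(x/2)}{1-q\tanh^2(x/2)}
 =\tanh\frac{x+r}{2}+\tanh\frac{x-r}{2}.
\]
By (A5), \(h\) is therefore a positive mixture of translates of
\(\tanh(x/2)\).  Hence \(|h''|\le h'\).

On \((-\tau_n,h(s))\), consider
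\(y\mapsto\log\tanh\{(s-h^{-1}(y))/2\}\).  Its derivative is
\(-1/\{\sinh(s-x)h'(x)\}\), where \(x=h^{-1}(y)\).  The denominator decreases
in \(x\), because its logarithmic derivative is \(-\coth(s-x)+h''/h'<0\).  So
the function is concave.  The numbers \(h(s_j)\) have mean zero, and Jensen's
inequality yields
\[
 \prod_{j}\frac{w-w_j}{1-ww_j}=\prod_j\tanh\frac{s-s_j}{2}\le w^n.
 \tag{A7}
\]

\paragraph{The resulting decay.}
Parametrize \(w\in(0,1]\) by \(\eta=a(w^{-1}-w)/2\).  Put
\(\bar\eta=\min(\eta,a)\) and \(\Lambda=\log\{w^nP(w)\}+\eta z(w)\).  By (A5),
\(d\Lambda/d\eta=\eta\,dz/d\eta\le0\), and \(\Lambda=0\) at \(\eta=0\).  Also
\[
 \frac{1-q_\rho w^2}{1-q_\rho}=1+\frac{(c_\rho-1)(1-w^2)}{2}
 \le1+\frac{\bar\eta}{\rho}.
 \tag{A8}
\]
Equations (A6)--(A8) give \(|f(\log k)|\le C(1+\bar\eta)^{B+2}e^{\Lambda}\).
Differentiating (A5),
\[
 -\frac{dz}{d\eta}=\frac{2w^2}{1+w^2}\Bigl\{\sigma^2+\frac1{a^2}\int
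 \frac{1+q_\rho w^2}{1+q_\rho}\,\frac{4q_\rho}{(1-q_\rho w^2)^2}\,dV\Bigr\}\le v.
\]
For \(\eta\le a\) we have \(w\ge\sqrt2-1\), so the prefactor is at least
\(1/4\).  Using (A8) and only the integer atoms of \(V\),
\[
 -\frac{dz}{d\eta}\ge\frac18\sum_{m\ge1}\frac1{(m+\eta)^2}\ge\frac1{8(1+\eta)}.
\]
Thus \(\Lambda\le-(\bar\eta-1)/16\), and \(|f(\log k)|\le Ce^{-\bar\eta/20}\).
Finally, \(\tau_n-z(w)\) is at most \(v\eta\) by the derivative bound, and at
most \(va\) by (A2).  Therefore
\[
 v\bar\eta\ge\tau_n+\bar t-\log k\ge\log(K_n/k)-1,
\]
which proves part~(a).\hfill\(\square\)

\subsection{Exactly indistinguishable mixtures}

Let \(e_\varepsilon\) be the exponential density of rate \(\varepsilon\).  If
\(m\in L^1\) and \(\int m=1\), then
\[
 \|m*e_\varepsilon\|\to1\qquad(\varepsilon\to0).
 \tag{A9}
\]
Indeed, \(\|m*e_\varepsilon-e_\varepsilon\|\le
\int|m(x)|\,\|e_\varepsilon(\cdot-x)-e_\varepsilon\|\,dx\to0\).

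\paragraph{Step 1: reduction to a totally positive kernel.}
Let \(U_0\) be the integer-valued measure with distribution function
\(\lfloor U([0,\rho])\rfloor\).  For a nonnegative decreasing \(\psi\),
integration by parts gives \(|\int\psi\,d(U-U_0)|\le\psi(1/B)\).  Replacing
\(U\) by \(U_0\) thus changes \(W(\xi)\) by \(O(\log(2+|\xi|))\) and
\(\Psi(a)\) by \(O(a)\).

Let \(\rho_i\) list the atoms of \(U_0+\ell\delta_1\) with multiplicity, and put
\[
 Z'=\sigma N+\sum_i(E_i-1)/\rho_i,
\]
with independent standard normal \(N\) and standard exponentials \(E_i\).  The
logarithmic derivative of \(\varphi_{Z'}\) is \(O(|\xi|)\).  By~(1), a large
fixed integer \(\ell\) makes \(\varphi_{Z'}/\varphi_Z\) and its derivative
\(O(\xi^{-2})\) for \(|\xi|\ge1\).  Split this ratio with a smooth compactly
supported cutoff equal to one on \([-2,2]\).  The outer part is in the Sobolev
space \(H^1\), and so is the transform of an \(L^1\) function.  The inner part
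is such a transform by Wiener's lemma, because \(\varphi_Z\) has no zero.
Hence \(\operatorname{Law}(Z')=m*\operatorname{Law}(Z)\) for a real
\(m\in L^1\) with \(\int m=1\).

Obtain \(Z^*\) from \(Z'\) by adding an independent exponential of rate
\(\varepsilon\).  Convolve the measures in (A1) for \(Z^*\) with
\(m*e_\varepsilon\), leaving atoms at \(\pm\infty\) in place.  This gives
\[
 \Delta_Z(n,k)\ge\Delta_{Z^*}(n,k)/\|m*e_\varepsilon\|.
 \tag{A10}
\]
In the remaining steps, \(S_s\) is the kernel of \(Z^*\), and \(g\) is the
density of \(Z^*+G\).  Then \(|\widehat g|=e^{-Q^*}\), where \(Q^*\) is built
from \(\sigma\) and \(V^*=U_0+\ell\delta_1+\delta_\varepsilon+\sum_m\delta_m\).
Also \(\widehat g\,'/\widehat g=O(1+|\xi|)\).

\paragraph{Step 2: moving the observed budgets to \(n\).}
The density \(g_0\) of \(Z^*\) is a P\'olya frequency function: all minors
\(\det[g_0(u_i-x_j)]\) with increasing arguments are nonnegative.  This is
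Schoenberg's theorem for a Gaussian plus a convergent sum of shifted
exponentials \cite[Ch.~7]{karlin}.  Now
\[
 S_s(x)=\int\exp(-se^{-u})\,g_0(u-x)\,du,\qquad S_0=1.
\]
The kernel \(\exp(-se^{-u})\) has strictly positive minors, and distinct
translates of \(g_0\) are linearly independent.  The Cauchy--Binet formula
gives \(\det[S_{s_i}(x_j)]>0\) for increasing \(s_i\ge0\) and increasing real
\(x_j\).  That is, these functions form a Descartes system.

We use the following case of the comparison theorem in \cite{smith} and
\cite[\S3.2]{be}.  In a Descartes system \((f_i)\) on a compact interval, let
\[
 e=f_M+\sum_{l=1}^d b_lf_{i_l},\qquad
 \tilde e=f_M+\sum_{l=1}^d\tilde b_lf_{j_l},
\]
where both index lists increase and \(i_l\le j_l<M\).  If \(e\) and
\(\tilde e\) vanish at the same \(d\) distinct points, then \(|\tilde e|\le|e|\)
on the interval.

On \([-L,L]\), let \(e\) be the error of best uniform approximation of \(S_k\)
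by \(S_0,\ldots,S_n\).  It has \(n+1\) zeros by alternation.  Interpolate
\(S_k\) at those zeros using \(S_0,S_{n+\delta},\ldots,S_{n+n\delta}\), with
\(0<\delta<1/n\).  By the comparison theorem, the error does not increase.

As \(\delta\to0\), divided differences of the new basis converge to a basis of
\[
 \mathcal H=\operatorname{span}\{1,\ \partial_s^jS_s|_{s=n}:0\le j<n\}.
\]
These \(n+1\) analytic functions are linearly independent: differentiating a
relation in \(x\) would make a polynomial times \(\widehat g\) vanish.  Bounded
approximants therefore have bounded coefficients.  Taking convergent
subsequences as \(\delta\to0\) and then \(L\to\infty\), we obtain
\[
 \Delta_{Z^*}(n,k)\ge2\operatorname{dist}_\infty(S_k,\mathcal H)
 \ge\frac{2\int S_k\,d\mu}{\|\mu\|}
 \qquad\text{for every nonzero }\mu\perp\mathcal H.
 \tag{A11}
\]

\paragraph{Step 3: a curve with a zero of order \(n\).}
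Fix \(\varepsilon'>0\) and put
\(V^\circ=V^*+4\delta_1+\delta_{\varepsilon'}\).  Define
\(P^\circ,\Psi^\circ,v^\circ\) from \(\sigma\) and \(V^\circ\), keeping the
same \(a\).  Constants may now depend on \(\varepsilon\) and \(\varepsilon'\).
Then
\[
 \tau:=\frac{n+\Psi^\circ(a)}{a}=\tau_n+O(1)=O(a).
\]
Put
\[
 \Phi(w)=w^nP^\circ(w)\,\frac{1+w}{2}\Bigl(\frac{1+w^2}{2}\Bigr)^2,
\]
and define a real function \(u\) by
\[
 \widehat u(a\sin\theta)=\Phi(e^{i\theta})-\Phi(-e^{-i\theta})
 \quad(|\theta|\le\pi/2),\qquad \widehat u=0\text{ outside }[-a,a].
\]
For \(0\le j\le n-2\),
\[
 \int\xi^j\widehat u(\xi)\,d\xi
 =\int_{-\pi/2}^{3\pi/2}(a\sin\theta)^j\,a\cos\theta\;\Phi(e^{i\theta})\,d\theta=0,
\]
because \(\Phi\) has only frequencies at least \(n\), while the other factor
has degree \(j+1<n\).  Thus \(\int_0^tu\) vanishes to order at least \(n\) at
\(t=0\).

\paragraph{Step 4: its limit and its cost.}
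Let \(Y^\circ=\sigma N+\sum_i(E_i-1)/\rho_i\), with the sum now over the atoms
of \(V^\circ\).  We claim that \(u=m_n*g\), where
\[
 m_n(\cdot+\tau)\to m^\circ\text{ in }L^1,\qquad
 \widehat{m^\circ}=\varphi_{Y^\circ}/\widehat g.
 \tag{A12}
\]
With \(\xi=a\sin\theta\), let
\(\chi_n(\xi)=\Phi(e^{i\theta})e^{-i\tau\xi}/\widehat g(\xi)\), extended by zero
outside \([-a,a]\).  By (A3) and the four added atoms,
\[
 |\chi_n(\xi)|\le\cos^2\theta\,(1+\xi^2)^{-2}.
\]
The nonconstant coefficients of \(\log P^\circ\) are nonnegative, so
\[
 \bigl|w(P^\circ)'(w)/P^\circ(w)-\Psi^\circ(a)\bigr|\le v^\circ a^2|\theta|
 \qquad(w=e^{i\theta}).
\]
It follows that
\[
 \Bigl|\frac{d}{d\xi}\log\{w^nP^\circ(w)e^{-i\tau\xi}\}\Bigr|
 \le\frac{\tau(1-\cos\theta)+v^\circ a|\theta|}{\cos\theta}
 \le\frac{C(1+\xi^2)}{\cos\theta}.
\]
The remaining factors of \(\Phi\) have \(\xi\)-derivative \(O(1/a)\).  Hence
\(\chi_n\) is Lipschitz, with \(|\chi_n|+|\chi_n'|\le C/(1+\xi^2)\).

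Let \(M\) have generating function \(P^\circ\).  It is twice a sum of one
Poisson variable and independent geometric variables.  After centering and
division by \(a\), these terms converge in law to \(\sigma N\) and
\((E_i-1)/\rho_i\).  Their variances are exactly \(\sigma^2\) and
\(\rho_i^{-2}\), which are summable.  So \((M-\Psi^\circ(a))/a\) converges in
law to \(Y^\circ\).  For fixed \(\xi\), we also have \(a\theta\to\xi\) and
\(\tau(a\theta-\xi)\to0\).  Therefore
\(\chi_n\to\varphi_{Y^\circ}/\widehat g\) pointwise, and in \(L^2\) by
domination.  The derivatives are bounded in \(L^2\), so Carlson's inequality
\[
 \|h\|^2\le C\|\widehat h\|_2\,\|\widehat h'\|_2
\]
gives \(L^1\) convergence of the inverse transforms.

For the second term of \(\widehat u\), evenness of \(P^\circ\) gives
\[
 \Phi(-e^{-i\theta})=(-1)^n\,i\tan(\theta/2)\,\overline{\Phi(e^{i\theta})}.
\]
After multiplication by \(e^{i\tau\xi}/\widehat g(\xi)\), it obeys the same
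bounds as \(\chi_n\) and tends to zero pointwise.  Its inverse transform
therefore tends to zero in \(L^1\).  Translation preserves that norm, and
(A12) follows.

\paragraph{Step 5: the pair.}
By (A12), \(u(\cdot+\tau)\) converges in \(L^1\) to the density of \(Y^\circ\).
Since \(\tau\to\infty\), we have \(\kappa_n:=\int_0^\infty u\to1\).  Also
\(\int m_n=\Phi(1)-\Phi(-1)=1\).  Define
\[
 \mu=\kappa_n\delta_{+\infty}+(1-\kappa_n)\delta_{-\infty}-m_n(x-\log n)\,dx.
\]
This measure has total mass zero, and
\[
 \int S_s\,d\mu=\int_0^{\log(s/n)}u(t)\,dt.
\]
Step~3 shows that \(\mu\perp\mathcal H\), and Step~4 gives
\(\|\mu\|\to1+\|m^\circ\|\).  If \(\log(k/n)\ge\tau+y\) for all large \(n\),
then (A10) and (A11) yield
\[
 \liminf\Delta_Z(n,k)\ge
 \frac{2\Pr(Y^\circ\le y)}{\|m*e_\varepsilon\|\,(1+\|m^\circ\|)}.
 \tag{A13}
\]
The numerator is positive for every real \(y\).  Indeed,
\(\sum\rho_i^{-1}=\infty\) lets a finite partial sum be arbitrarily negative,
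while the variance of the remaining terms tends to zero.  As
\(\tau=\log(K_n/n)+O(1)\), this proves the first claim of part~(b).

If \(k/K_n\to\infty\), let \(y\to\infty\) in (A13).  Up to translation,
\(m^\circ\) is the convolution of \(e_{\varepsilon'}\) with a function of
integral one that does not depend on \(\varepsilon'\).  That function is
integrable because its transform is in \(H^1\).  By (A9), letting
\(\varepsilon'\to0\) and then \(\varepsilon\to0\) sends the bound to
one.\hfill\(\square\)

\subsection{The examples}\label{app:examples}

For \(Z=0\) and Gaussian \(Z\), take \(U=0\).  If \(e^{-Z}\) is gamma with
shape \(\alpha\), then \(\varphi_Z(\xi)=\Gamma(\alpha-i\xi)/\Gamma(\alpha)\),
and Stirling's formula gives~(1) with \(W=Q_G\).

For a symmetric stable law of index \(1\le\gamma<2\), take
\(dU=b\rho^{\gamma-1}d\rho\) on \([1,\infty)\) with a suitable \(b>0\).  In the
Cauchy case \(b=2\vartheta/\pi\).  Extending \(U\) to \((0,\infty)\) would make
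\(W\) an exact multiple of \(|\xi|^\gamma\), and the omitted part is
\(O(\log(2+|\xi|))\).  For \(\xi>0\), the derivative
\[
 W'(\xi)=b\,\xi^{\gamma-1}\int_{1/\xi}^\infty\frac{x^{\gamma-1}}{1+x^2}\,dx
\]
is increasing, so \(W\) is convex.

Splitting the integral in~(2) at \(\rho=a\) shows that counting measure and
Lebesgue measure on \([1,\infty)\) each contribute \(a\log a+O(a)\) as
\(a\to\infty\).  For \(1<\gamma<2\), scaling shows that \(U\) contributes
\(b'a^\gamma+O(a)\) with \(b'>0\).  Up to \(O(1)\), the five values of
\(\Psi(a)/a\) are therefore
\[
 \log a,\quad 2\log a,\quad (1+2\vartheta/\pi)\log a,\quad
 b'a^{\gamma-1}+\log a,\quad \sigma^2a/2+\log a.
\]
Adding \(n/a\) and minimizing gives Table~\ref{tab:K}.  In the Gaussian case,
\(a\sim\sqrt{2n}/\sigma\) and \(\tau_n=\sigma\sqrt{2n}+\frac12\log n+O(1)\).

\section{Proofs for Beta mixtures}\label{app:beta}

Let \(J\) be a set of \(d\) positive numbers, and put \(y=b/(1+b)\in[0,1]\).
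The functions \(1\) and \(b/(b+j)\), \(j\in J\), span the polynomials in \(y\)
of degree at most \(d\), divided by the positive function
\(\prod_{j\in J}\{y+j(1-y)\}\).  They therefore form a Chebyshev system on
\([0,\infty]\).

\subsection{Proof of Theorem~\ref{thm:width}}

Let \(\omega\) be the product in~(4), let \(J=\{1,\ldots,n,k\}\), and put
\(\Theta(b)=2\sum_{j\in J}\arctan\sqrt{b/j}\).  This increases from \(0\) to
\((n+1)\pi\).  With \(b=x^2\),
\[
 \cos\Theta(b)=\frac12\prod_{j\in J}\frac{\sqrt j+ix}{\sqrt j-ix}
 +\frac12\prod_{j\in J}\frac{\sqrt j-ix}{\sqrt j+ix}.
\]
This is a rational function of \(b\), bounded at infinity and equal to one at
zero, with simple poles at \(-j\), \(j\in J\).  Hence
\[
 \cos\Theta(b)=1+\sum_{j\in J}\gamma_j\frac{b}{b+j}.
\]
Multiplying by \(b+k\) and setting \(ix=\sqrt k\) gives
\(-k\gamma_k=2k(-1)^n/\omega\).  If \(\pi\) and \(\pi'\) produce the same count
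law, then
\[
 |R_F(k)-R_{F'}(k)|=\frac\omega2\Bigl|\int\cos\Theta\,d(\pi-\pi')\Bigr|\le\omega.
\]

For equality, take the \(n+2\) points \(b_i\in[0,\infty]\) with
\(\Theta(b_i)=i\pi\), \(0\le i\le n+1\).  Some nonzero signed measure on them
annihilates \(1\) and \(b/(b+j)\) for \(j\le n\).  Its weights alternate in
sign by the Chebyshev property.  Its normalized positive and negative parts
give the same count law.  Since \(\cos\Theta\) equals \(1\) on one support and
\(-1\) on the other, they attain \(\omega\).\hfill\(\square\)

\subsection{Proof of Theorem~\ref{thm:fit}}

\paragraph{The extremal laws.}
We use the Markov--Krein theorem \cite[Chs.~II--III]{ks} in the following form.
Suppose \(u_0,\ldots,u_{2r}\) and \(u_0,\ldots,u_{2r},\psi\) are Chebyshev
systems on a compact interval.  Among positive measures with a given interior
vector of \(u_j\)-moments, the two extremes of \(\int\psi\) are attained by the
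principal representations.  Each has \(r\) interior atoms.  One also has an
atom at the left endpoint, and the other at the right endpoint.

By~(3), the mixing measure of \(\operatorname{Beta}(\alpha,\beta)\) has
infinite support, so its moment vector is interior.  The representation with an
atom at \(b=\infty\) gives a rational curve \(R^+\), with numerator and
denominator degrees \((r,r)\), that equals \(R_0\) at \(0,\ldots,2r\).  The one
with an atom at \(b=0\) gives, for positive arguments, a curve \(R^-\) of
degrees \((r-1,r)\) that equals \(R_0\) at \(1,\ldots,2r\).

The numerator of \(R^+-R^-\) has degree at most \(2r\) and vanishes at
\(1,\ldots,2r\).  The difference is positive at infinity, so \(R^+(k)>R^-(k)\)
for \(k>n\).  Mixtures of the two laws fill the interval.

\paragraph{The closed forms.}
We need the classical identity
\[
 (e)_j\;{}_3F_2(-j,a,b;d,e;1)=(e')_j\;{}_3F_2(-j,d-a,d-b;d,e';1),
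 \qquad e'=d+e-a-b.
\]
To check it, note that the exponential generating function of the left side is
\((1-y)^{-e}\,{}_2F_1(a,b;d;-y/(1-y))\), and apply Euler's transformation.  By
continuity, the identity holds at \(d=-r-s\) for \(j\le r+s\).  Taking
\(a=-s\), \(b=-r-\alpha\), and \(e=\beta\) gives
\[
 R_0(j)\,A_{s,r}(\alpha,\beta;j)=A_{r,s}(-\alpha,\alpha+\beta;j),
 \qquad j=0,\ldots,r+s.
\]
Two rational functions of degrees at most \((r,s)\) that satisfy these
\(r+s+1\) conditions coincide, by cross-multiplication.  The case \(s=r\) gives
the formula for \(R^+\).  For \(R^-\), use degrees \((r-1,r)\), replace
\(\beta\) by \(\beta+1\), and note that
\[
 R_0(j)=\frac{\beta}{\alpha+\beta}\,
 \frac{(\beta+1)_{j-1}}{(\alpha+\beta+1)_{j-1}}.
\]

\paragraph{The limit.}
For each polynomial \(A_{s,r}(u,c;x)\) in~(5), the number \(\nu=r-s+u\) is
fixed and exceeds \(-1\).  Its summands \(t_0,\ldots,t_s\) are positive, with
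\[
 t_s=\frac{\Gamma(r+u+1)\,r!\;x(x-1)\cdots(x-s+1)}{\Gamma(\nu+1)\,(c)_s\,(r+s)!},
 \qquad
 \frac{t_{s-i}}{t_{s-i+1}}=\frac{(s-i+1)(c+s-i)(r+i)}{i(\nu+i)(x-s+i)}.
\]
Since \(r^3/k\to\zeta^2/4\), the ratio tends to \((\zeta^2/4)/\{i(\nu+i)\}\)
and is at most \(C/\{i(\nu+i)\}\).  Dominated convergence gives
\[
 A_{s,r}(u,c;x)\sim t_s\,\Gamma(\nu+1)\,(\zeta/2)^{-\nu}I_\nu(\zeta).
\]
Put \(C_0=\Gamma(\alpha+\beta)/\Gamma(\beta)\), so that
\(R_0(k)\sim C_0k^{-\alpha}\).  Substitution in~(5) yields
\begin{align*}
 R^+(k)&\sim r^{-2\alpha}\cdot C_0r^{-\alpha}\cdot
 \Bigl(\frac{r^3}{k}\Bigr)^{\alpha}\frac{I_{-\alpha}(\zeta)}{I_\alpha(\zeta)}
 =C_0k^{-\alpha}\frac{I_{-\alpha}(\zeta)}{I_\alpha(\zeta)},\\
 R^-(k)&\sim\frac{r^{2-2\alpha}}{k}\cdot C_0r^{1-\alpha}\cdot
 \Bigl(\frac{r^3}{k}\Bigr)^{\alpha-1}\frac{I_{1-\alpha}(\zeta)}{I_{\alpha-1}(\zeta)}
 =C_0k^{-\alpha}\frac{I_{1-\alpha}(\zeta)}{I_{\alpha-1}(\zeta)}.
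\end{align*}
The strict inequalities in~(6) follow from the standard formula
\[
 I_{-\nu}(\zeta)-I_\nu(\zeta)
 =\frac{2\sin\pi\nu}{\pi}\int_0^\infty e^{-\zeta\cosh t}\cosh(\nu t)\,dt>0
 \qquad(0<\nu<1).
\]
This completes the proof.\hfill\(\square\)

\end{document}
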